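# Sketching Unbalanced Tensor Products with $O(d/\epsilon)$ Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor Sketch approximates a product kernel $\langle x,y\rangle\langle u,v\rangle$ by a linear projection of $x\otimes u$. Suppose that $x$ ranges over the unit ball of $\mathbb R^d$ and that the range of $u$ contains $1/\epsilon^2$ orthonormal vectors. Then every such projection needs $\Omega(d/\epsilon^2)$ features for uniform error $\epsilon\le1/8$. We show that a pair of non-linear feature maps is quadratically better in $\epsilon$ when $d$ is large. If $u$ is one of $T$ orthonormal vectors, as in multitask learning, $O(d/\epsilon+\epsilon^{-2}\log T)$ features suffice. If $u$ ranges over the unit ball of $\mathbb R^r$, then $O(d/\epsilon)+(1/\epsilon)^{O(1/\epsilon)}r$ features suffice. Under the same assumption on the range of $u$, the term $d/\epsilon$ is optimal, and a single map used for both arguments needs $\Omega(d/(\epsilon^2\log^4(1/\epsilon)))$ features even if it is non-linear.

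**Keywords:** tensor product; Count Sketch; approximate rank; exterior product; multitask kernel

## 1. INTRODUCTION

Explicit feature maps replace a kernel by an inner product of short vectors, so that linear methods can do the work of kernel methods. For products of inner products, a standard map is Tensor Sketch, due to Pham and Pagh [19]. It builds on Pagh's method [18] for sketching an outer product directly from its factors.

The absolute error analysis in [19] averages independent estimates, and its number of features grows as $1/\epsilon^2$. We ask whether this rate is forced by the kernel or only by the way it is sketched. We study products whose first factor has high dimension. A basic example is the multitask kernel of [23], an application that Pham and Pagh propose for future work.

Formally, let $B^d$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal U$ be a set of vectors of norm at most 1. Maps $F,G:B^d\times\mathcal U\to\mathbb R^D$ form an **$\epsilon$-feature pair** if

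$$\big|\langle F(x,u),G(y,v)\rangle-\langle x,y\rangle\langle u,v\rangle\big|\le\epsilon\qquad\text{for all }x,y\in B^d,\ u,v\in\mathcal U .$$

The least possible $D$ is the approximate rank of the kernel. When $|\mathcal U|=T$, a Gaussian projection of $x\otimes u$ gives $D=O((d+\log T)/\epsilon^2)$, with $F=G$ linear in $x$.

We introduce *Split Sketching*, which replaces $d/\epsilon^2$ by $d/\epsilon$ for large $d$. For $T\ge1/\epsilon^2$ orthonormal vectors, $\epsilon\le1/8$ and $d\ge\epsilon^{-1}\log T$, our results are as follows.

| Maps allowed | Least number of features |
|---|---|
| $F$ linear in $x$, $G$ arbitrary | $\Theta(d/\epsilon^2)$ |
| $F=G$, otherwise arbitrary | $d/\epsilon^2$, up to a factor $O(\log^4(1/\epsilon))$ |
| $F$ and $G$ arbitrary | $\Theta(d/\epsilon)$ |

The bound $O(d/\epsilon)$ extends to every set $\mathcal U$ of size $T$ once $d\ge(1/\epsilon)^{C/\epsilon}\log T$, and to $\mathcal U=B^r$ once $d\ge(1/\epsilon)^{C/\epsilon}r$. The imbalance between the factors is essential to our method. We claim no improvement for the balanced product $x\otimes x$.

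The construction has two steps. First, we give linear sketches of size $O(d/\epsilon)$ that are accurate on *typical* vectors $x$. For general $\mathcal U$, they replace the tensor product by an exterior product. Second, we write every inner product as six inner products of typical vectors plus a remainder. The remainder is an inner product in 16 times the dimension with $1/64$ of the weight, so we can recurse at geometrically decreasing cost.

Section 2 reviews related work and Section 3 collects the tools. Sections 4 and 5 present and analyze the construction. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

Avron, Nguyen and Woodruff [4] proved that Tensor Sketch is a subspace embedding. The extended version of [19] corrects the dependence on the degree in the original variance bound, which we do not use. Ahle et al. [1] achieved polynomial dependence on the degree, and Beretta and Musco [5] obtained nearly linear dependence on the subspace dimension for Khatri–Rao sketches of fixed order. All of these sketches are linear in the tensor, so the first row of the table applies to them.

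The limits of linear maps are classical in approximation theory. Gordon, König and Schütt [8] showed that the best rank-$D$ linear approximation of the identity on $d\times d$ matrices, from nuclear to spectral norm, has error $\Theta(\sqrt{d/D})$ for $d\le D\le d^2/2$. See [20] for later results. Non-linear approximation is known to help for other sets [12, 17]. For our kernels, non-linearity on one side is not enough.

For worst-case sets of $n$ points, non-linear embeddings do not improve the Johnson–Lindenstrauss dimension [13, 3]. Alon and Klartag [3] obtained $O(\epsilon^{-2}\log(2+\epsilon^2n))$ dimensions with two maps, and Jain [10] attained this bound with one. We show that for particular kernels two maps are polynomially better than one. To our knowledge, this separation and the $O(d/\epsilon)$ bounds are new.

Several ingredients are borrowed. Splitting vectors by random rotations and truncation comes from Kashin [12] and Lyubarskii and Vershynin [14]. Correcting an inner product recursively is in the spirit of Blei's proof of Grothendieck's inequality [6]. Lemma 2 combines per-task hashing [23] with sets of small pairwise intersection [16]. The anticommutation relation in Lemma 3 is a familiar source of extremal examples for matrix inequalities [9]. Theorem 11 adapts the dyadic estimate for almost additive maps [11] and the Gaussian regression behind Maurey's extension theorem [15].

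## 3. BACKGROUND AND PRELIMINARIES

We write $|x|$ for the Euclidean norm and $\gamma$ for a standard Gaussian vector. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $T\ge2$ and $0<\epsilon\le1/8$.

### 3.1 Count Sketch

A Count Sketch $S$ with $s$ buckets [7] gives each coordinate an independent random sign and adds it to an independent uniform bucket. For $|u|,|v|\le1$ it satisfies [23, 19]

$$\mathbf E\big(\langle Su,Sv\rangle-\langle u,v\rangle\big)^2\le 2/s. \tag{1}$$

### 3.2 Exterior product

The Euclidean space $\Lambda^k(\mathbb R^s)$ of antisymmetric $k$-tensors has dimension $\binom sk$. Let $\iota_w$ be the adjoint of $x\mapsto w\wedge x$. The relation $\iota_u(v\wedge y)=\langle u,v\rangle y-v\wedge\iota_uy$ gives

$$\langle u\wedge x,v\wedge y\rangle=\langle u,v\rangle\langle x,y\rangle-\langle\iota_vx,\iota_uy\rangle. \tag{2}$$

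For a unit vector $w$, the map $\iota_w$ on $\Lambda^k(\mathbb R^s)$ is a partial isometry of rank $\binom{s-1}{k-1}$. This is seen in an orthonormal basis that starts with $w$.

### 3.3 Concentration

We use the following standard facts; see [22] for background.

* **Maxima.** If $\phi_1,\dots,\phi_M$ are 1-Lipschitz, then $\max_i\phi_i(\gamma)$ has mean at most $\max_i\mathbf E\phi_i(\gamma)+\sqrt{2\log M}$ and variance at most 1.
* **Sudakov's inequality.** A bounded set $Z$ has a $t$-net of size at most $\exp(Cw^2/t^2)$, where $w=\mathbf E\sup_{z\in Z}\langle z,\gamma\rangle$.
* **Lévy's inequality.** If a subset of the unit sphere of $\mathbb R^m$ has measure at least $1/2$, the points farther than $t$ from it have measure at most $2e^{-cmt^2}$.
* **Nets.** The unit sphere of $\mathbb R^s$ has a $1/2$-net of size at most $5^s$. Its convex hull contains $\frac12B^s$.

## 4. SPLIT SKETCHING APPROACH

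### 4.1 Sketches for typical vectors

We first relax the goal. The error may be large for some vectors, provided that it is controlled by a seminorm that is small on average.

**Definition 1.** A *$\delta$-sketch* of $\mathbb R^m$ for $\mathcal U$, of size $n$, consists of matrices $A_u\in\mathbb R^{n\times m}$ for $u\in\mathcal U$ and a seminorm $\nu$ with $\mathbf E\,\nu(\gamma)\le\sqrt{\delta m}$, such that

$$\big|\langle A_ux,A_vy\rangle-\langle u,v\rangle\langle x,y\rangle\big|\le\nu(x)\nu(y)\qquad\text{for all }x,y\in\mathbb R^m,\ u,v\in\mathcal U.$$

For orthonormal vectors, hashing gives such a sketch.

**Lemma 2.** *Let $\mathcal U$ consist of $T$ orthonormal vectors. If $0<\delta\le1$ and $m\ge70\delta^{-1}\log T$, there is a $\delta$-sketch of $\mathbb R^m$ of size at most $10m/\delta$.*

*Proof.* Put $s=\lceil9/\delta\rceil$, so that $m/s\ge7\log T$. Choose independent random functions $h_u:[m]\to[s]$ and set

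$$A_ux=\sum_{l=1}^m x_l\,e_l\otimes e_{h_u(l)}\in\mathbb R^{ms}.$$

Each $A_u$ is an isometry. For $u\ne v$ we have $\langle A_ux,A_vy\rangle=\sum_{l\in I_{uv}}x_ly_l$, where $I_{uv}=\{l:h_u(l)=h_v(l)\}$. So the error bound holds with $\nu(x)=\max_{u\ne v}|x_{I_{uv}}|$.

By Chernoff's bound, $|I_{uv}|>2m/s$ has probability at most $e^{-m/(3s)}<T^{-2}$. Fix functions for which this never happens. Then

$$\mathbf E\,\nu(\gamma)\le\sqrt{2m/s}+\sqrt{4\log T}\le3\sqrt{m/s}\le\sqrt{\delta m}.\qquad\square$$

For general $\mathcal U$, we cut $x$ into blocks and pair each block with its own Count Sketch of $u$, of length $s\approx\delta^{-2}$. A tensor product would multiply the dimension by $s$. Viewing the block as an antisymmetric $k$-tensor and taking an exterior product multiplies it by only about $s/k$.

**Lemma 3.** *Let $\mathcal U$ be any set of $T$ vectors of norm at most 1. Let $0<\delta\le1$ and let $k\ge2$ be an integer. If $m\ge(C/\delta)^{2k+2}\log T$, there is a $\delta$-sketch of $\mathbb R^m$ of size at most*

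$$Cm\left(\frac1{k\delta^2}+\frac1\delta\right).$$

*Proof.* We may assume $k\le\lceil2/\delta\rceil$, since the case $k=\lceil2/\delta\rceil$ implies all larger ones. Put $s=\lceil C_0/\delta^2\rceil$ for a large constant $C_0$, and let $N=\binom sk$ and $L=\lceil m/N\rceil$. The hypothesis on $m$ gives $L>50s\log T$ and $LN\le2m$. After padding with zeros, write $x=(x_1,\dots,x_L)$ with $x_t\in\Lambda^k(\mathbb R^s)$.

*The sketches of $u$.* Take independent Count Sketches $S_1,\dots,S_L$ with $s$ buckets. Put $u_t=S_tu$ if $|S_tu|\le2$, and $u_t=0$ otherwise. By (1) and Chebyshev's inequality, the second case has probability at most $2/(9s)$. Hence the errors $\Delta_t=\langle u_t,v_t\rangle-\langle u,v\rangle$ satisfy $\mathbf E\Delta_t^2\le3/s$ and $\Delta_t^2\le25$.

By Chernoff's bound, $\sum_t\Delta_t^2>6L/s$ has probability at most $e^{-L/(25s)}<T^{-2}$. Fix the $S_t$ so that this happens for no pair $u,v$.

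*The matrices.* Define

$$A_ux=(u_1\wedge x_1,\dots,u_L\wedge x_L).$$

The size is $L\binom s{k+1}\le2ms/k$, as required. By (2), the error equals

$$\sum_t\Delta_t\langle x_t,y_t\rangle-\sum_t\langle\iota_{v_t}x_t,\iota_{u_t}y_t\rangle .$$

By Hölder's inequality, its absolute value is at most $\nu_1(x)\nu_1(y)+\nu_2(x)\nu_2(y)$, where

$$\nu_1(x)=\Big(\frac{6L}s\sum_t|x_t|^4\Big)^{1/4},\qquad \nu_2(x)=2\Big(\sum_t\max_{|w|\le1}|\iota_wx_t|^2\Big)^{1/2}.$$

We take $\nu=\nu_1+\nu_2$.

*The Gaussian mean.* Filling the padded coordinates with independent Gaussians can only increase the mean of a seminorm. Since $\mathbf E|\gamma_t|^4\le3N^2$, we get $(\mathbf E\nu_1)^2\le\sqrt{18/s}\,LN$.

For a unit vector $w$, the function $|\iota_w\gamma_t|$ is 1-Lipschitz, with second moment $\binom{s-1}{k-1}=kN/s\ge s-1$. Taking the maximum over a $1/2$-net gives

$$\mathbf E\max_{|w|\le1}|\iota_w\gamma_t|^2\le C(kN/s+s)\le CkN/s .$$

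Therefore $(\mathbf E\nu)^2\le Cm(s^{-1/2}+k/s)$. This is at most $\delta m$ when $C_0$ is large. $\square$

### 4.2 Splitting the inner product

The next lemma reduces arbitrary vectors to typical ones. It is the non-linear part of the construction.

**Lemma 4.** *There is an absolute constant $R\ge3$ with the following property. Let $\delta>0$, and let $\nu$ be a seminorm on $\mathbb R^m$ with $\mathbf E\,\nu(\gamma)\le\sqrt{\delta m}$. Then there are maps $\alpha_i,\beta_i:B^m\to\mathbb R^m$ for $i=1,\dots,6$, and maps $\xi,\zeta:B^m\to B^{16m}$, such that for all $x,y\in B^m$,*

$$\langle x,y\rangle=\sum_{i=1}^6\langle\alpha_i(x),\beta_i(y)\rangle+\frac1{64}\langle\xi(x),\zeta(y)\rangle, \tag{3}$$

*and $\nu(\alpha_i(x)),\ \nu(\beta_i(y))\le R\sqrt\delta$.*

*Proof.* Let $K=\{x:\nu(x)\le\sqrt\delta\}$, let $\pi$ be the nearest-point projection onto $RK$, and put $\eta=1/768$. Call $p\in B^m$ *tame* if $|p-\pi(p)|\le\eta$.

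*Step 1: the residuals form a small set.* Let $x\in B^m$, $a=\pi(x)$ and $z=x-a$. By convexity, $\langle z,b\rangle\le\langle z,a\rangle$ for all $b\in RK$. Taking $b=0$ shows that $|a|^2+|z|^2\le1$. Thus $a\in B^m$, and $z$ lies in

$$Z=\{z\in B^m:\ \langle z,b\rangle\le\nu(b)/(R\sqrt\delta)\text{ for all }b\in\mathbb R^m\}.$$

This set satisfies $\mathbf E\sup_{z\in Z}\langle z,\gamma\rangle\le\sqrt m/R$.

*Step 2: a random rotation makes all residuals tame.* Let $U$ be a uniformly random orthogonal matrix. We claim that, for a large constant $R$, every point of $UZ$ is tame with probability at least $0.9$.

Since $\mathbf E|\gamma|\ge\sqrt{m/2}$, a uniform unit vector $\theta$ has $\mathbf E\,\nu(\theta)\le\sqrt{2\delta}$. So $3K$ contains at least half of the sphere. By Lévy's inequality, for each fixed $z\in B^m$,

$$\Pr[\operatorname{dist}(Uz,3K)>\eta/2]\le2e^{-c\eta^2m}.$$

By Sudakov's inequality, $Z$ has an $\eta/2$-net of size at most $\exp(Cm/(R^2\eta^2))$. For large $R$, a union bound gives failure probability at most $2e^{-c\eta^2m/2}$. This proves the claim for $m$ above an absolute constant $m_0$.

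For $m\le m_0$, Jensen's inequality gives $\nu(x)\le2|x|\,\mathbf E\nu(\gamma)$. Taking $R\ge2\sqrt{m_0}$ then ensures $B^m\subseteq RK$, so all points are tame.

If $U,V$ are independent uniform orthogonal matrices, then $VU$ is also uniform. We can therefore fix $U,V$ so that all points of $UZ$, $VZ$ and $VUZ$ are tame.

*Step 3: six tame products.* Split $x$ twice:

$$x=a+z,\quad a=\pi(x),\qquad\qquad Ua=b+w,\quad b=\pi(Ua).$$

Both $z$ and $w$ lie in $Z$. Let $a',z',b',w'$ be the corresponding vectors for $y$. Expanding $\langle a+z,a'+z'\rangle$ gives

$$\langle x,y\rangle=\langle a,a'\rangle+\langle Uz,Uz'\rangle+\langle b,Uz'\rangle+\langle Vw,VUz'\rangle+\langle Uz,b'\rangle+\langle VUz,Vw'\rangle .$$

Write this as $\sum_{i=1}^6\langle p_i,q_i\rangle$. All twelve vectors are tame. The $p_i$ depend only on $x$, and the $q_i$ only on $y$.

*Step 4: the remainder.* Set $\alpha_i=\pi(p_i)$ and $\beta_i=\pi(q_i)$, and define

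$$\xi=\frac1{\sqrt{12}}\Big(\alpha_i,\ \frac{p_i-\alpha_i}\eta\Big)_{i\le6},\qquad \zeta=\frac1{\sqrt{12}}\Big(\frac{q_i-\beta_i}\eta,\ q_i\Big)_{i\le6}.$$

These vectors lie in $B^{12m}$, and we pad them with zeros to length $16m$. Finally,

$$12\eta\,\langle\xi,\zeta\rangle=\sum_i\big(\langle p_i,q_i\rangle-\langle\alpha_i,\beta_i\rangle\big),$$

which is (3) because $12\eta=1/64$. $\square$

### 4.3 The feature maps

Let $J$ be the least integer with $64^{-J}\le\epsilon/2$. For $0\le j<J$ put

$$m_j=16^jd,\qquad \delta_j=\frac{32^j\epsilon}{24R^2}.$$

Since $64^j<2/\epsilon$, all $\delta_j$ are at most 1. At level $j$, fix a $\delta_j$-sketch $(A_u^{(j)})$ of $\mathbb R^{m_j}$, and apply Lemma 4 to its seminorm.

> **Algorithm 1: Split Sketching, the map $F(x,u)$**
>
> 1. Set $x^{(0)}\leftarrow x$.
> 2. For $j=0,\dots,J-1$:
>    * append $8^{-j}A_u^{(j)}\alpha_i^{(j)}(x^{(j)})$ to the output, for $i=1,\dots,6$;
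>    * set $x^{(j+1)}\leftarrow\xi^{(j)}(x^{(j)})$.
> 3. Return the output.

The map $G(y,v)$ is computed in the same way, with $\beta_i$ and $\zeta$ in place of $\alpha_i$ and $\xi$.

## 5. ERROR ANALYSIS

### 5.1 Absolute error bound

**Lemma 5.** *Suppose that $\delta$-sketches of $\mathbb R^m$ of size at most $\lambda m/\delta$ exist for all $m\ge d$ and $\epsilon/(24R^2)\le\delta\le1$. Then Algorithm 1 gives an $\epsilon$-feature pair with $D\le288R^2\lambda d/\epsilon$.*

*Proof.* Iterating (3) gives

$$\langle x,y\rangle=\sum_{j<J}64^{-j}\sum_{i=1}^6\big\langle\alpha_i^{(j)}(x^{(j)}),\beta_i^{(j)}(y^{(j)})\big\rangle+64^{-J}\langle x^{(J)},y^{(J)}\rangle .$$

Multiply by $\langle u,v\rangle$. The sketch at level $j$ estimates each of its six products with error at most $R^2\delta_j$. The total error is therefore at most

$$\sum_{j<J}64^{-j}\cdot6R^2\delta_j+64^{-J}\le\frac\epsilon4\sum_{j\ge0}2^{-j}+\frac\epsilon2=\epsilon .$$

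Level $j$ contributes at most $6\lambda m_j/\delta_j=144R^2\lambda\,2^{-j}d/\epsilon$ features. Summing over $j$ proves the bound. $\square$

### 5.2 Number of features

**Theorem 6.** *If $\mathcal U$ consists of $T$ orthonormal vectors, there is an $\epsilon$-feature pair with*

$$D\le C\left(\frac d\epsilon+\frac{\log T}{\epsilon^2}\right).$$

*Proof.* Pad $x$ with zeros to dimension $\max\{d,\lceil1680R^2\epsilon^{-1}\log T\rceil\}$. Lemma 2 then gives the hypothesis of Lemma 5 with $\lambda=10$. $\square$

**Theorem 7.** *Let $\mathcal U$ be any set of $T$ vectors of norm at most 1. For every integer $2\le k\le1/\epsilon$, there is an $\epsilon$-feature pair with*

$$D\le\frac{Cd}{k\epsilon^2}+\left(\frac C\epsilon\right)^{2k+4}\log T .$$

*The same holds for $\mathcal U=B^r$, with $r$ in place of $\log T$. In particular, for $\mathcal U=B^r$ the choice $k=\lfloor1/\epsilon\rfloor$ gives $D=O(d/\epsilon)+(1/\epsilon)^{O(1/\epsilon)}r$.*

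*Proof.* Pad to dimension $\max\{d,\lceil(C/\epsilon)^{2k+2}\log T\rceil\}$. For $\epsilon/(24R^2)\le\delta\le1$, Lemma 3 gives sketches of size at most $\lambda m/\delta$ with $\lambda=C/(k\epsilon)$. Lemma 5 proves the first claim.

For $B^r$, take an $\epsilon/4$-feature pair for a $1/2$-net of the sphere of size at most $5^r$. For each $u\in B^r$, fix a representation $u=\sum_l c_lu_l$ by net points with $\sum_l|c_l|\le2$. Put $F(x,u)=\sum_lc_lF(x,u_l)$, and define $G$ likewise. By bilinearity, the error grows by a factor of at most 4. $\square$

Theorem 7 covers any positive semidefinite kernel on $T$ tasks with diagonal at most 1. The extension used in its proof also carries Theorem 6 to all $u\in\mathbb R^T$ with $\|u\|_1\le1$.

The two maps can be replaced by one map with signed coordinates. Use $\frac12(F+G,\,F-G)\in\mathbb R^{2D}$ and count its last $D$ coordinates negatively. The resulting estimate is the average of two estimates with error at most $\epsilon$.

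### 5.3 Running time

For orthonormal tasks, fast transforms can replace the rotations at a logarithmic cost in $D$.

**Theorem 8.** *Let $\mathcal U$ consist of $T$ orthonormal vectors, with $\log T\le c\epsilon d/\log^4(d/\epsilon)$. There is an $\epsilon$-feature pair with $D=O(d\epsilon^{-1}\log^4(d/\epsilon))$ such that, given fixed tables of signs and hash values, the non-zero features of a point can be listed in $O(d\epsilon^{-2/3}\log(d/\epsilon))$ operations.*

*Proof.* Pad $d$ to a power of two, at least 2. Let $H$ be the orthogonal $m\times m$ Walsh–Hadamard matrix, and let $\Sigma$ be a diagonal matrix of random signs. Rudelson and Vershynin [21, Section 3] prove the spectral norm bound

$$\mathbf E\max_{|I|\le n}\big\|(H\Sigma H)_{I\times I}\big\|\le C\sqrt{n/m}\,\log^2m . \tag{4}$$

At each level, repeat the proof of Lemma 4 with $K=[-m^{-1/2},m^{-1/2}]^m$ and $R=C_1\log^2(d/\epsilon)$. Now $\pi$ clips coordinates. The residual of a vector in $B^m$ has at most $m/R^2$ non-zero entries, so we let $Z$ be the set of such sparse vectors in $B^m$.

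Every level has $m\le4d/\epsilon$. For large $C_1$, (4) and Markov's inequality show that, with probability at least $0.9$, all principal submatrices of $U=H\Sigma H$ of order at most $2m/R^2$ have norm at most $\eta$. For $z\in Z$, apply this to the union of the supports of $z$ and $Uz-\pi(Uz)$. It follows that $Uz$ is tame.

If $V=H\Sigma'H$ is an independent copy of $U$, then $VU=H\Sigma'\Sigma H$ has the same distribution. So Steps 3 and 4 apply unchanged. The seminorm of Lemma 2 satisfies $\nu(x)^2\le(2m/s)\|x\|_\infty^2\le R^2\delta$ on $RK$. The assumption on $T$ makes Lemma 2 available at all levels, and Lemma 5 gives the bound on $D$.

Level $j$ takes $O(m_j\log m_j)$ operations, and $\sum_jm_j=O(d\epsilon^{-2/3})$. $\square$

## 6. LOWER BOUNDS

In this section $\mathcal U$ contains $r_0\ge1$ orthonormal vectors, and $(F,G)$ is an $\epsilon$-feature pair. We write $f_i(x)$ and $g_i(x)$ for the values of $F$ and $G$ at $x$ and the $i$-th of these vectors.

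### 6.1 Arbitrary pairs

**Theorem 9.** *Every $\epsilon$-feature pair has $D\ge\frac d4\min\{r_0,\lfloor1/(8\epsilon)\rfloor\}$.*

*Proof.* Let $r$ be the minimum in the statement. On the span of the values of $F$, use the seminorm $\|z\|=\sup_{y,j}|\langle z,g_j(y)\rangle|$. Take a $1/2$-separated subset of $B^d$ of size at least $2^d$. For each $r$-tuple of its points, form $z=\sum_if_i(x_i)$.

Then $\langle z,g_j(y)\rangle$ is within $r\epsilon\le1/8$ of $\langle x_j,y\rangle$ for $j\le r$, and within $1/8$ of zero for $j>r$. So these vectors have seminorm at most $9/8$ and pairwise distances at least $1/4$. Comparing volumes in the quotient normed space gives $2^{rd}\le10^D$. $\square$

Thus the term $d/\epsilon$ in Theorems 6 and 7 is optimal when $r_0\ge1/\epsilon$. For $T>1/\epsilon^2$, the other term in Theorem 6 is necessary up to a factor $O(\log(1/\epsilon))$, by Alon's bound on the approximate rank of the identity [2].

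### 6.2 Linear maps

The following is the standard width argument, applied to our domain.

**Theorem 10.** *If $F$ is linear in $x$, then $D>\frac d2\min\{r_0,\lfloor1/(3\epsilon^2)\rfloor\}$.*

*Proof.* Let $r$ be the minimum in the statement, and suppose that $D\le rd/2$. Let $\Pi$ be the orthogonal projection onto the kernel of the map $(z_1,\dots,z_r)\mapsto\sum_if_i(z_i)$. Its trace is at least $rd/2$. So there is a coordinate vector $b$, equal to a unit vector $y$ in some block $j$, such that $z=\Pi b$ has $|z|^2=\langle z,b\rangle\ge1/2$.

Pairing $\sum_if_i(z_i)=0$ with $g_j(y)$ gives $|z|^2\le\epsilon\sum_i|z_i|\le\epsilon\sqrt r\,|z|$. Hence $1/2\le\epsilon^2r\le1/3$, a contradiction. $\square$

### 6.3 A single non-linear map

**Theorem 11.** *If $F=G$, then*

$$D\ge c\,d\,\min\left\{r_0,\ \frac1{\epsilon^2\log^4(1/\epsilon)}\right\}.$$

*Proof.* We show that, for $1\le r\le r_0$,

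$$D\le rd/4\quad\Longrightarrow\quad r^{-1/2}\le C\epsilon\log^2(4r). \tag{5}$$

The theorem follows by taking $r=\min\{r_0,\lfloor c'/(\epsilon^2\log^4(1/\epsilon))\rfloor\}$ for a small constant $c'$. If this number is zero, Theorem 9 suffices.

Round unit vectors to a finite $\epsilon$-net of the sphere and extend each $f_i$ by positive homogeneity. The maps are now Borel measurable and bounded on the sphere. After replacing $\epsilon$ by $3\epsilon$, they satisfy

$$\big|\langle f_i(x),f_j(y)\rangle-\mathbf 1_{i=j}\langle x,y\rangle\big|\le\epsilon|x||y|\qquad\text{for all }x,y\in\mathbb R^d. \tag{6}$$

For a random vector $X$, write $\|X\|^2=\mathbf E|X|^2$. Matrices carry the trace inner product.

*Step 1: the maps are almost linear.* Let $\omega=f_i(x+y)-f_i(x)-f_i(y)$. Expanding by (6) gives

$$|\omega|\le2\sqrt\epsilon\,(|x|+|y|),\qquad|\langle\omega,f_j(z)\rangle|\le2\epsilon(|x|+|y|)|z|. \tag{7}$$

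Let $X$ be a centered Gaussian vector, and let $\mathcal P$ be the projection onto Hermite degree one. Then $\mathcal Pf_i(X)$ is a linear function of $X$. Let $w_k$ be the squared norm of the degree-$k$ part of $f_i(X)$. Applying (6) to $\rho$-correlated copies of $X$ gives

$$\Big|\sum_kw_k\rho^k-\rho\|X\|^2\Big|\le\epsilon\|X\|^2.$$

The case $\rho=0$ gives $w_0\le\epsilon\|X\|^2$. Subtracting twice the case $\rho=1/2$ from the case $\rho=1$ gives $\frac12\sum_{k\ge2}w_k\le w_0+3\epsilon\|X\|^2$. Therefore

$$\|f_i(X)-\mathcal Pf_i(X)\|^2\le9\epsilon\|X\|^2. \tag{8}$$

Next, let $W=X_1+\dots+X_n$ be a sum of independent centered Gaussian vectors, and write $\mathcal Pf_i(W)=AW$. Add the $X_l$ along a balanced binary tree. Then $AW-\sum_l\mathcal Pf_i(X_l)$ is the sum of the projected defects $\mathcal P\omega$ at the internal nodes.

At a given depth, these projected defects are independent and centered. By (7), their sum has norm at most $3\sqrt\epsilon\|W\|$. The terms $AX_l-\mathcal Pf_i(X_l)$ are also independent and centered. Summing over the depths and using (8), we obtain

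$$\sum_l\|f_i(X_l)-AX_l\|^2\le C\epsilon\log^2(2n)\sum_l\|X_l\|^2. \tag{9}$$

*Step 2: choosing the linear approximations.* Put $t=r^{-1/2}$. Let $\mathcal C$ be the compact convex set of symmetric $rd\times rd$ matrices $\Pi$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\ge rd/2$. Denote their $d\times d$ blocks by $\Pi_{ij}$.

Given $\Pi\in\mathcal C$, take independent standard Gaussian vectors $\gamma_j,\gamma'_j$ and put

$$W_i=\sum_{j=1}^r(\Pi_{ij}\gamma_j+t\gamma'_j).$$

Define $A_i$ by $\mathcal Pf_i(W_i)=A_iW_i$. Set $e_i(x)=f_i(x)-A_ix$ and $E_i=\mathbf E[e_i(\gamma)\gamma^\top]$. Let $M(\Pi)$ be the matrix with blocks

$$M_{ij}=A_i^\top A_j+A_i^\top E_j+E_i^\top A_j .$$

Its rank is at most $2D\le rd/2$. It depends continuously on $\Pi$, because the covariance of $W_i$ is continuous in $\Pi$ and is at least $I$.

The correspondence $\Pi\mapsto\{\Pi'\in\mathcal C:M(\Pi)\Pi'=0\}$ thus has a closed graph and non-empty convex values. By Kakutani's fixed point theorem, we can fix $\Pi\in\mathcal C$ with $M(\Pi)\Pi=0$. Put

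$$\sigma_{ij}^2=\|\Pi_{ij}\|_F^2+t^2d,\qquad\tau_{ij}^2=\|e_i(\Pi_{ij}\gamma)\|^2+\|e_i(t\gamma)\|^2 .$$

Since $\|\Pi\|_F^2\le rd$, (9) gives

$$\sum_{i,j}\sigma_{ij}^2\le2rd,\qquad\sum_{i,j}\tau_{ij}^2\le C\epsilon\log^2(4r)\,rd. \tag{10}$$

*Step 3: estimating one block.* Fix $i,j$ and put $P=\Pi_{ij}$, so that $P^\top=\Pi_{ji}$. For independent standard Gaussian vectors $\gamma,\gamma'$, the vectors

$$X=P\gamma+t\gamma',\qquad Y=t\gamma-P^\top\gamma'$$

are uncorrelated and hence independent. Let

$$\omega=f_i(X)-f_i(P\gamma)-f_i(t\gamma')=e_i(X)-e_i(P\gamma)-e_i(t\gamma').$$

By independence, $\mathbf E\langle e_i(X),A_jY\rangle=0$. It follows that

$$\mathbf E\langle\omega,A_jY\rangle=t\langle E_iP,A_j\rangle-\mathbf E\langle e_i(P\gamma),tA_j\gamma\rangle .$$

Expanding $f_i=A_i+e_i$ and $f_j=A_j+e_j$, we obtain the identity

$$t\langle P,M_{ij}\rangle=\mathbf E\langle f_i(P\gamma),f_j(t\gamma)\rangle-\mathbf E\langle e_i(P\gamma),e_j(t\gamma)\rangle+\mathbf E\langle\omega,A_jY\rangle .$$

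By (6), the first term is within $\epsilon\sigma_{ij}^2$ of $t\,\mathbf 1_{i=j}\operatorname{tr}P$. The second has absolute value at most $\tau_{ij}\tau_{ji}$. For the third, write

$$A_jY=f_j(t\gamma)-f_j(P^\top\gamma')-e_j(t\gamma)+e_j(P^\top\gamma').$$

Then (7) bounds its absolute value by $C\epsilon\sigma_{ij}^2+C\sqrt\epsilon\,\sigma_{ij}\tau_{ji}$. Altogether,

$$t\,\big|\langle\Pi_{ij},M_{ij}\rangle-\mathbf 1_{i=j}\operatorname{tr}\Pi_{ij}\big|\le C(\epsilon\sigma_{ij}^2+\tau_{ij}^2+\tau_{ji}^2).$$

Sum over $i,j$ and use $\langle\Pi,M\rangle=0$ together with (10). This gives $t\,rd/2\le C\epsilon\log^2(4r)\,rd$, which proves (5). $\square$

For example, take $T=d^2$ orthonormal vectors and $\epsilon=(\log d)/d$, with $d$ large. The kernel is positive semidefinite, and by Theorem 6 it has an entrywise $\epsilon$-approximation of rank $O(d^2/\log d)$. By Theorem 11, every positive semidefinite $\epsilon$-approximation has rank $\Omega(d^3/\log^6d)$.

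## 7. CONCLUSION

When the first factor has sufficiently high dimension and the second contains $1/\epsilon^2$ orthonormal vectors, the optimal number of features for a tensor product is $\Theta(d/\epsilon)$. Tensor Sketch and all other linear sketches miss this bound by a factor $\Omega(1/\epsilon)$. Reaching it requires both non-linearity and either two maps or signed coordinates.

Our constants are large, and we have not tested the maps in practice. Two questions remain open. We do not know whether the factor $(1/\epsilon)^{O(1/\epsilon)}$ in Theorem 7 can be made polynomial, as it is for orthonormal tasks. We have also not determined whether the maps of Theorem 7 can be evaluated in near-linear time.
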